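# A Short Proof of Fainberg's Theorem on ε-Optimal Control of a Finite Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fainberg proved that a controlled Markov process with finitely many states, Borel control sets and rewards bounded from above has a nonrandomized Markov policy whose expected average reward converges and is ε-optimal from every initial state. We give a short self-contained proof. As in the original theorem, rewards may equal $-\infty$.

---

**1.** We study a discrete-time controlled Markov process with finitely many states. A policy is judged by the lower limit (Criterion 1) or the upper limit (Criterion 2) of its expected average reward. For Borel control sets and rewards bounded from above, Fainberg [1, Theorem 1] showed that one nonrandomized Markov policy is ε-optimal for both criteria and all initial states, and that the two limits agree for this policy.

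The proof in [1] compactifies the control sets and applies the theorem on stationary ε-optimal policies from [2] (see also [3]). That theorem must first be extended to rewards equal to $-\infty$, by an analysis of ergodic classes that uses further results of [2]. The table lists these results and later related ones.

**TABLE.** Earlier results that cover finite state sets

| Source | Controls and rewards | Result |
|---|---|---|
| Fainberg [2] | Compact sets, continuous transitions, finite upper semicontinuous rewards | Stationary ε-optimal policies |
| Fainberg [1] | Borel sets, rewards bounded from above | Theorem 1 below |
| Bierth [4] | General sets, bounded rewards | Analogues with the limit inside the expectation |
| Renault [5], Renault and Venel [6] | General sets, bounded rewards | Existence and characterization of the uniform value |
| Venel and Ziliotto [7] | Compact sets, continuous transitions and rewards | Pathwise uniform value in nonrandomized policies |

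The proof in §§3–4 uses none of these results. It needs only the contraction principle, the Bolzano–Weierstrass theorem and linear algebra. It does not classify states, compactify the controls or derandomize a policy.

We take one limit of nearly optimal decision rules for the discounted problems. The average reward $g$ of the limiting chain can be far from optimal (see [8, §3.1]). The main point, Lemma 2, is that the least excessive majorant of $g$ nevertheless bounds the reward of every policy. By Lemma 1, this majorant can be attained to within ε.

Several ingredients are borrowed. Equations (2) and the vanishing discount are used as in Howard [9] and Blackwell [10]. Inequalities of the form (8) occur in Denardo and Fox [11]. Least excessive majorants come from gambling theory [12], and [6] describes the long-run value through excessive functions and invariant measures. Policies that first steer the process and then collect reward appear in [5] and [7]. Imitating a limiting chain with summable errors is the device of [1]. I have not found the argument of Lemma 2 in the literature, but I have not examined the full texts of [2]–[4].

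In §5, which is not needed for Theorem 1, the theorem for compact control sets is recovered as a consequence.

**2.** The model is that of [1]. A controlled Markov process (CMP) $Z$ has states $X=\{1,\dots,s\}$. The controls available at $x$ form a nonempty Borel subset $A_x$ of a Polish space. A control $a\in A_x$ earns the reward $q_x(a)\in[-\infty,\infty)$ and leads to the state $z$ with probability $p_x(z|a)$. These functions are Borel in $a$, and the rewards are bounded from above.

A policy $\pi$ draws $a_t\in A_{x_{t-1}}$ from a distribution that depends in a Borel way on the history $x_0a_1x_1\dots x_{t-1}$. Write $E_x^\pi$ for the expectation when $x_0=x$, and put

$$
w_x(\pi)=\liminf_{N\to\infty}\frac1N E_x^\pi\sum_{t=1}^N q_{x_{t-1}}(a_t),\qquad
W_x(\pi)=\limsup_{N\to\infty}\frac1N E_x^\pi\sum_{t=1}^N q_{x_{t-1}}(a_t). \tag{1}
$$

The suprema of these quantities over all policies are $v_x(Z)$ and $V_x(Z)$. Omitting $x$ gives the corresponding column vector. Limits, suprema and inequalities of vectors are coordinatewise, and a number also stands for a constant vector. We use the norm $\|y\|=\max_x|y(x)|$, which stochastic matrices do not increase.

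A *selector* $\varphi$ assigns to each $x$ a control $\varphi(x)\in A_x$. It has a transition matrix $P(\varphi)$ and a reward vector $q(\varphi)$. A *nonrandomized Markov policy* is a sequence of selectors $(\pi_1,\pi_2,\dots)$, with $a_t=\pi_t(x_{t-1})$. The *stationary* policy $(\varphi,\varphi,\dots)$ is written $\varphi$.

For $y\in\mathbb R^s$, coordinate $x$ of $P(\varphi)y$ or of $q(\varphi)+P(\varphi)y$ depends only on $\varphi(x)$. Hence a finite supremum of either expression over $\varphi$ can be approached, to any accuracy, by a single selector in all coordinates at once.

**3. Theorem 1** (Fainberg). *Let $Z$ be a CMP as in §2 and let $\varepsilon>0$. Then some nonrandomized Markov policy $\pi$ satisfies*

$$w(\pi)=W(\pi)\ge V(Z)-\varepsilon .$$

Letting $\varepsilon\to0$ gives the following.

**Corollary 1.** $v(Z)=V(Z)$.

REMARK 1. It suffices to treat finite rewards. Call a pair $(x,\sigma)$, consisting of an initial state and a policy, *proper* if $W_x(\sigma)>-\infty$. Let $Y$ be the set of states visited with positive probability, at some time $t\ge0$, under some proper pair. Outside $Y$ we have $V_x(Z)=-\infty$, so any policy will do there. We may therefore suppose that $Y$ is nonempty. For $x\in Y$ put

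$$A'_x=\{a\in A_x:\ q_x(a)>-\infty,\ \ p_x(Y|a)=1\}.$$

The rewards are bounded from above, so one step with expected reward $-\infty$ would make the average equal to $-\infty$. Hence, under a proper pair, almost surely $x_{t-1}\in Y$ and $a_t\in A'_{x_{t-1}}$ for all $t$.

It follows that the Borel sets $A'_x$ are nonempty and define a CMP $Z'$ on $Y$ with finite rewards. It also follows that the policy of a proper pair becomes a policy of $Z'$ after a change on a null set of histories. Thus $V_x(Z)\le V_x(Z')$ on $Y$. A policy satisfying Theorem 1 for $Z'$, completed by fixed controls outside $Y$, satisfies it for $Z$.

Until the end of §4 the rewards are finite. They need not be bounded from below.

Call $(P,r)$ a *limit pair* if $r\in\mathbb R^s$ and there are selectors $\psi_k$ with $P(\psi_k)\to P$ and $q(\psi_k)\to r$. To each limit pair we attach three vectors $g,f,u$.

The kernel and the range of $I-P$ meet only in $0$. Indeed, if $y=Py$ and $y=z-Pz$, then $Ny=z-P^Nz$ is bounded in $N$, so $y=0$. By counting dimensions, these two subspaces span $\mathbb R^s$. Decomposing $r$ accordingly gives $g$ and $f$ with

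$$Pg=g,\qquad r+Pf-f=g. \tag{2}$$

Next, put $Ty=\sup_\varphi P(\varphi)y$. The operator $T$ is monotone and fixes constants, and $Tg\ge\lim_k P(\psi_k)g=g$. So $T^ng$ increases to a finite vector $u$. Letting $n\to\infty$ in $P(\varphi)T^ng\le T^{n+1}g$, we get

$$g\le u,\qquad P(\varphi)u\le u\quad\text{for every selector }\varphi. \tag{3}$$

This $u$ is the least excessive majorant of $g$ mentioned in §1.

**Lemma 1.** *For every limit pair and every $\varepsilon>0$, some nonrandomized Markov policy $\pi$ satisfies $w(\pi)=W(\pi)\ge u-\varepsilon$.*

**Lemma 2.** *There is a limit pair for which $V(Z)\le u$.*

PROOF OF THEOREM 1. After the reduction in Remark 1, apply Lemma 1 to the pair given by Lemma 2. ∎

**4.** It remains to prove the two lemmas.

PROOF OF LEMMA 1. Choose $n$ with $T^ng\ge u-\varepsilon/2$. Put $y_t=T^{n-t}g$ for $0\le t\le n$, and $y_t=g$ for $t>n$. Choose selectors $\pi_t$ with

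$$\|P(\pi_t)y_t-y_{t-1}\|\le\varepsilon\,2^{-t-1},\qquad t\ge1. \tag{4}$$

For $t\le n$ this is possible because $y_{t-1}=Ty_t$. For $t>n$ we have $y_{t-1}=y_t=g=Pg$, and we take $\pi_t=\psi_k$ with $k\ge t$ large enough. In particular, $P(\pi_t)\to P$ and $q(\pi_t)\to r$.

Let $Q_0=I$ and $Q_t=P(\pi_1)\cdots P(\pi_t)$. By (4),

$$\|Q_ty_t-Q_{t-1}y_{t-1}\|\le\varepsilon\,2^{-t-1}.$$

So $Q_ty_t$, which equals $Q_tg$ for $t\ge n$, converges to a vector $G\ge y_0-\varepsilon/2\ge u-\varepsilon$.

By (2), $q(\pi_t)+P(\pi_t)f-f\to g$. Multiplying by the stochastic matrix $Q_{t-1}$ gives

$$Q_{t-1}q(\pi_t)+Q_tf-Q_{t-1}f\to G .$$

The first term is the vector of expected rewards at step $t$. When we average over $t=1,\dots,N$, the other two terms contribute $(Q_Nf-f)/N$, which tends to $0$. Hence $w(\pi)=W(\pi)=G$. ∎

PROOF OF LEMMA 2. *Choice of the pair.* For $\lambda>0$, the map $y\mapsto(1+\lambda)^{-1}\sup_\varphi[q(\varphi)+P(\varphi)y]$ sends $\mathbb R^s$ into itself, since the rewards are finite and bounded from above. It is a contraction, so there is a vector $h_\lambda$ with

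$$(1+\lambda)h_\lambda=\sup_\varphi\,[\,q(\varphi)+P(\varphi)h_\lambda\,]. \tag{5}$$

Choose a selector $\varphi_\lambda$ with

$$(1+\lambda)h_\lambda\le q(\varphi_\lambda)+P(\varphi_\lambda)h_\lambda+\lambda. \tag{6}$$

From now on, let $\lambda\to0$ along a sequence on which $P(\varphi_\lambda)$ converges and each coordinate of $q(\varphi_\lambda)$ converges in $[-\infty,\infty)$. Let $D$ be the set of states where the latter limit is $-\infty$. At each $x\in D$, replace $\varphi_\lambda(x)$ by an arbitrary control that does not depend on $\lambda$. The matrices and reward vectors of the modified selectors converge to a limit pair $(P,r)$. Let $g,f,u$ be its vectors.

*A bound for $\lambda h_\lambda$.* We return to the unmodified selectors. Coordinate $x$ of $q(\varphi_\lambda)+P(\varphi_\lambda)f-f$ tends to $g(x)$ if $x\notin D$, by (2), and to $-\infty$ if $x\in D$. In both cases the limit is at most $u(x)$. Given $\delta>0$, we can therefore fix $\lambda$ in our sequence so small that $\lambda f\le\delta$ and

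$$q(\varphi_\lambda)+P(\varphi_\lambda)f-(1+\lambda)f+\lambda\le u+\delta. \tag{7}$$

Write $h=h_\lambda$. Adding (6) and (7) gives

$$(1+\lambda)(h-f)\le P(\varphi_\lambda)(h-f)+u+\delta .$$

Multiply by $\lambda$ and substitute $y=\lambda(h-f)-u$. Using (3), we find

$$(1+\lambda)y\le P(\varphi_\lambda)y+P(\varphi_\lambda)u-u+\lambda\delta\le P(\varphi_\lambda)y+\lambda\delta .$$

So the largest coordinate $m$ of $y$ satisfies $(1+\lambda)m\le m+\lambda\delta$, that is, $m\le\delta$. Therefore $\lambda h=u+y+\lambda f\le u+2\delta$.

*A bound for every policy.* The last inequality, together with (5) and (3), shows that for all $x\in X$ and $a\in A_x$,

$$q_x(a)+\sum_z p_x(z|a)h(z)-h(x)\le u(x)+2\delta,\qquad \sum_z p_x(z|a)u(z)\le u(x). \tag{8}$$

Let $\sigma$ be any policy. The second inequality gives $E_x^\sigma u(x_t)\le u(x)$ for all $t$. The first then gives

$$E_x^\sigma q_{x_{t-1}}(a_t)\le u(x)+2\delta+E_x^\sigma h(x_{t-1})-E_x^\sigma h(x_t).$$

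Summing over $t$, we obtain

$$\frac1N E_x^\sigma\sum_{t=1}^N q_{x_{t-1}}(a_t)\le u(x)+2\delta+\frac{2\|h\|}{N}.$$

Thus $V(Z)\le u+2\delta$. Since $u$ does not depend on $\delta$, it follows that $V(Z)\le u$. ∎

**5.** In [1], Theorem 1 is deduced from the next result. Here that result follows from the same construction.

**Theorem 2** ([1, Theorem 2]). *Let $Z$ be a CMP as in §2, with compact sets $A_x$, upper semicontinuous rewards and continuous transition probabilities. For every $\varepsilon>0$, some stationary policy $\varphi$ satisfies $w(\varphi)=W(\varphi)\ge V(Z)-\varepsilon$.*

PROOF. First let the control sets and the rewards be finite. We recover the classical fact that a stationary optimal policy exists. In the proof of Lemma 2, choose the sequence so that all $\varphi_\lambda$ equal one selector $\varphi$. Then $(P,r)=(P(\varphi),q(\varphi))$, and (2) gives $w(\varphi)=W(\varphi)=g$. For $y=\lambda(h_\lambda-f)-g$, relations (2), (5) and (6) yield

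$$\lambda\|y\|\le\|(1+\lambda)y-Py\|=\lambda\,\|(1+\lambda)h_\lambda-Ph_\lambda-r-\lambda f\|\le\lambda^2(1+\|f\|).$$

Hence $\lambda h_\lambda\to g$. Multiplying (5) by $\lambda$ and passing to the limit gives $Tg=g$. So $u=g$, and $\varphi$ is optimal by Lemma 2.

In the general case, pass to the CMP $Z'$ of Remark 1. Take its limit pair from Lemma 2, with approximating selectors $\psi_k$, and take $\pi_1,\dots,\pi_n$ from the proof of Lemma 1. By (4), $Q_ng\ge u-\varepsilon$.

Along a subsequence, $\psi_k(x)$ converges to some $\psi(x)\in A_x$ for each $x\in Y$. Continuity gives $p_x(Y|\psi(x))=1$ and $P(\psi)=P$, and upper semicontinuity gives $q(\psi)\ge r$. So $\psi$ is a selector of $Z'$, and $w(\psi)\ge g$ by (2).

The policy $(\pi_1,\dots,\pi_n,\psi,\psi,\dots)$ therefore has average reward at least $Q_ng\ge V(Z')-\varepsilon$. It uses only finitely many controls. The first part of the proof, applied to the CMP on $Y$ with just these controls, gives a stationary policy that does at least as well. Complete this policy arbitrarily outside $Y$. ∎
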